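# A DIRECT PROOF OF THE EXISTENCE OF STATIONARY POLICIES IN DISCOUNTED DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

This note gives a short, self-contained proof of the existence theorems of Nowak ([8], Theorems 5.1 and 5.2). They concern a discounted Borel model with actions in $R^n$, a bounded reward which is upper semi-continuous in the action, and a law of motion which is setwise continuous in the action. If the sets of feasible actions are closed, there is a stationary $\varepsilon$-optimal policy for every $\varepsilon>0$. If they are compact, there is a stationary optimal policy.

The difficulty in these theorems is Borel measurability. The proof in [8] quotes Novikov's projection theorem, a selection theorem for Borel sets with closed sections, and Strauch's results [12] on the optimal reward. We quote none of these, and we use no analytic sets, separation theorems or universally measurable functions. The measurability question is settled in Section 2 by one argument with nested closed sets. The remainder is the usual contraction argument and a telescoping sum.

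**1. Notation and preliminaries.** An *SB-space* is a Borel subset of a Polish space, and "measurable" always means Borel measurable. We write $M(X)$ for the Banach space of bounded measurable real functions on $X$ with the supremum norm. The sections of a set $U\subset X\times R^n$ are $U_x:=\{y:(x,y)\in U\}$. We fix an enumeration $V_1,V_2,\ldots$ of the open balls in $R^n$ with rational centres and radii.

Two elementary facts will be needed.

(F1) *Every SB-space has a complete separable metric whose topology contains the original one.* A proof is recalled in the Appendix.

(F2) *There is a continuous map $\gamma$ of $[0,\infty)$ onto $R^n$.* To obtain one, traverse Peano curves filling the cubes $[-m,m]^n$ in succession, joining them by segments.

**2. Measurable maxima.** In this section $X$ is a non-empty SB-space.

LEMMA 2.1 (Kunugui–Novikov; cf. [7], Theorem 28.7). *If a Borel set $U\subset X\times R^n$ has open sections, then $U=\bigcup_{k\ge1}D_k\times V_k$ for some Borel sets $D_k\subset X$.*

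Proof. Let $B$ be the complement of $U$. We may assume that $U$ and $B$ are non-empty. Give each of them a metric as in (F1).

Call a sequence $(F_0,F_1,\ldots)$ of subsets of $X\times R^n$ *separated* if there are Borel sets $D_k\subset X$ with

$$F_0\subset\bigcup_{k\ge1}D_k\times V_k,\qquad F_k\cap(D_k\times V_k)=\emptyset\quad(k\ge1).$$

The lemma says that $(U,B,B,\ldots)$ is separated. We first observe the following.

(∗) *If one term $F_j$ of a non-separated sequence is a countable union $\bigcup_iE_i$, then replacing $F_j$ by a suitable $E_i$ leaves the sequence non-separated.*

Indeed, suppose that for each $i$ the modified sequence is separated by sets $D_k^i$. Put

$$D_k:=\bigcup_iD_k^i\quad(k\ne j),\qquad D_j:=\bigcap_iD_j^i\quad(\text{if }j\ge1).$$

Then $D_k\times V_k$ misses $F_k$ for every $k\geq1$. These rectangles also cover $F_0$. This is clear if $j=0$. If $j\ge1$, a point of $F_0$ which lies in no $D_k\times V_k$ with $k\ne j$ must lie in $D_j^i\times V_j$ for every $i$. So the original sequence is separated, which proves (∗).

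Suppose now that $(U,B,B,\ldots)$ is not separated. Take a sequence $j_1,j_2,\ldots$ in which each non-negative integer occurs infinitely often. At step $m$, write the current term with index $j_m$ as a countable union of non-empty closed sets of diameter at most $1/m$, in the metric chosen on $U$ or $B$. Replace the term by one of these sets according to (∗), and call the resulting non-separated sequence $(F_0^m,F_1^m,\ldots)$.

By completeness, for each $k$ the sets $F_k^m$ decrease to a point $z_k$. Here $z_0=(x,y)\in U$, and $z_k\in B$ for $k\ge1$. Since the new topologies contain the old ones, every neighbourhood of $z_k$ in $X\times R^n$ contains $F_k^m$ for large $m$.

As $U_x$ is open, there is a $k$ with $y\in V_k$ and $\overline V_k\subset U_x$. Then $z_k\notin\{x\}\times\overline V_k$, so $x$ has an open neighbourhood $D$ with $z_k\notin\overline D\times\overline V_k$. For large $m$, the rectangle $D\times V_k$ therefore contains $F_0^m$ and misses $F_k^m$. Taking $D_k:=D$ and all other $D_l$ empty, we see that $(F_0^m,F_1^m,\ldots)$ is separated. This is a contradiction. ∎

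THEOREM 2.1 (cf. [2], and [8], Theorem 2.1). *Let $u:X\times R^n\to[-\infty,\infty)$ be measurable. Suppose that, for each $x$, the function $u(x,\cdot)$ is upper semi-continuous and $g(x):=\sup_yu(x,y)$ is finite. Then $g$ is measurable, and for every $\varepsilon>0$ there is a measurable $f:X\to R^n$ with*

$$u(x,f(x))\ge g(x)-\varepsilon,\qquad x\in X.$$

*If the supremum is attained for each $x$, one may take $\varepsilon=0$.*

Proof. With $\gamma$ as in (F2) and $t\ge 0$, put

$$K_t:=\gamma([0,t]),\qquad g_t(x):=\max_{y\in K_t}u(x,y).$$

For real $c$, Lemma 2.1 gives $\{u<c\}=\bigcup_kD_k\times V_k$. Thus $g_t(x)<c$ if and only if the balls $V_k$ with $x\in D_k$ cover $K_t$. Since $K_t$ is compact,

$$\{g_t<c\}=\bigcup_I\bigcap_{k\in I}D_k,$$

where $I$ runs over the countably many finite sets with $K_t\subset\bigcup_{k\in I}V_k$. Hence each $g_t$ is measurable, and so is $g=\sup_{m=1,2,\ldots}g_m$.

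The set $\{t\ge0:u(x,\gamma(t))\ge g(x)-\varepsilon\}$ is closed and non-empty. Let $\tau(x)$ be its least element. Then $\{\tau\le t\}=\{g_t\ge g-\varepsilon\}$ is Borel for every $t\ge0$, and $f:=\gamma\circ\tau$ is the required map. ∎

The two statements of this section are classical; the simplification lies in how they are reached. The textbook route ([7], Sections 14 and 28; [11], Chapter 4) proves Lusin's separation theorem and Novikov's separation theorem for sequences of analytic sets. It then combines the two to obtain Lemma 2.1, deduces the projection theorem, and applies a selection theorem.

The splitting step (∗) is modelled on Lusin's argument, in the form with infinitely many sets used in Mokobodzki's proof of Novikov's separation theorem (see [11], Section 4.6). Here it is applied to the rectangles themselves. An argument of about the length of that one proof then gives Lemma 2.1 at once, and both separation theorems drop out. I have not found this arrangement in the literature. Shinko [10] removes analytic sets, in a similar spirit, from the proof of the Lusin–Novikov theorem on countable sections. The choice of $f$ is a form of the familiar device of selecting the leftmost point of a closed set.

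**3. The decision model.** We use the model $(S,A,\varphi,q,r,\beta)$ of [8]:

(i) The state space $S$ is a non-empty SB-space, and the action space $A$ is a Borel subset of $R^n$.

(ii) The feasible actions at $s$ form a non-empty set $\varphi(s)\subset A$, and $G:=\{(s,a):a\in\varphi(s)\}$ is Borel.

(iii) The law of motion $q$ is a transition probability from $G$ to $S$.

(iv) The reward $r:G\to R$ is measurable, and $0<\beta<1$. As in the existence theorems of [8], $r$ is taken to be bounded.

A *policy* $\pi$ chooses the action $a_t$ by a Borel transition probability which depends on the history $(s_1,a_1,\ldots,s_t)$ and is concentrated on $\varphi(s_t)$. Writing $E_s^\pi$ for the expectation under $\pi$ with $s_1=s$, we put

$$v_\pi(s):=E_s^\pi\sum_{t\ge1}\beta^{t-1}r(s_t,a_t).$$

A *selection* is a measurable map $f:S\to A$ with $f(s)\in\varphi(s)$ for all $s$. It defines the *stationary* policy $f^{(\infty)}$, under which $a_t=f(s_t)$. A policy $\pi^*$ is *$\varepsilon$-optimal* if $v_{\pi^*}(s)\ge v_\pi(s)-\varepsilon$ for all $\pi$ and $s$. It is *optimal* if this holds with $\varepsilon=0$.

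**4. A criterion of $\varepsilon$-optimality.** For $u\in M(S)$, define a measurable function on $S\times R^n$ by

$$Lu(s,a):=r(s,a)+\beta\int_Su(s')\,q(ds'\mid s,a),\qquad(s,a)\in G,$$

and $Lu:=-\infty$ outside $G$.

THEOREM 4.1 (cf. [1] and [5]). *Let $w\in M(S)$ satisfy $Lw(s,a)\le w(s)$ on $G$, and let $\varepsilon\ge0$. If $f$ is a selection with*

$$Lw(s,f(s))\ge w(s)-\varepsilon(1-\beta),\qquad s\in S,\tag{4.1}$$

*then $v_\pi\le w\le v_{f^{(\infty)}}+\varepsilon$ for every policy $\pi$. In particular, $f^{(\infty)}$ is $\varepsilon$-optimal.*

Proof. Given the history up to and including $a_t$, the state $s_{t+1}$ has law $q(\cdot\mid s_t,a_t)$. Therefore

$$E_s^\pi r(s_t,a_t)=E_s^\pi Lw(s_t,a_t)-\beta E_s^\pi w(s_{t+1}).$$

Multiply by $\beta^{t-1}$ and sum over $t$. All the integrands are uniformly bounded, and we obtain

$$w(s)-v_\pi(s)=\sum_{t\ge1}\beta^{t-1}E_s^\pi\big[w(s_t)-Lw(s_t,a_t)\big].$$

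Each bracket is non-negative, so $v_\pi\le w$. For $\pi=f^{(\infty)}$ each bracket is at most $\varepsilon(1-\beta)$, so the sum is at most $\varepsilon$. ∎

This verification argument is standard. Unlike the criteria in [8], Section 4, it requires no prior information about the optimal reward $\sup_\pi v_\pi$. This is why the results of [12] are not needed.

**5. Existence of stationary policies.** The hypotheses are those of [8].

A1. For all $u\in M(S)$ and $s\in S$, the map $a\mapsto\int_Su(s')\,q(ds'\mid s,a)$ is continuous on $\varphi(s)$.

A2. The function $r$ is bounded, and $r(s,\cdot)$ is upper semi-continuous on $\varphi(s)$ for all $s\in S$.

THEOREM 5.1 (cf. [8], Theorem 5.1). *Under* A1 *and* A2, *if every $\varphi(s)$ is closed in $R^n$, then for each $\varepsilon>0$ some stationary policy is $\varepsilon$-optimal.*

This includes the case stated in [8], where $A$ is closed in $R^n$ and $\varphi$ is closed valued.

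THEOREM 5.2 (cf. [8], Theorem 5.2). *Under* A1 *and* A2, *if every $\varphi(s)$ is compact, then some stationary policy is optimal.*

Proof of both theorems. Let $u\in M(S)$. By A1 and A2, the function $Lu(s,\cdot)$ is upper semi-continuous on $\varphi(s)$. Since $\varphi(s)$ is closed, it is upper semi-continuous on all of $R^n$. The function

$$Tu(s):=\sup_aLu(s,a)$$

is bounded in absolute value by $\|r\|+\beta\|u\|$, and it is measurable by Theorem 2.1. Thus $T$ maps $M(S)$ into itself. Clearly $\|Tu_1-Tu_2\|\le\beta\|u_1-u_2\|$, so $T$ has a fixed point $w\in M(S)$. In particular, $Lw(s,a)\le w(s)$ on $G$.

Applied to $Lw$, Theorem 2.1 gives a measurable $f$ satisfying (4.1) for any prescribed $\varepsilon>0$. If the sets $\varphi(s)$ are compact, the suprema are attained and we may take $\varepsilon=0$. Since $Lw(s,f(s))>-\infty$, the map $f$ is a selection. Theorem 4.1 completes the proof. ∎

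Letting $\varepsilon\to0$ in Theorem 4.1 gives $w=\sup_\pi v_\pi$. So the measurability of the optimal reward and the optimality equation follow as well.

The contraction method goes back to Blackwell [1]. For compact action sets, related existence theorems are due to Furukawa [4], Schäl [9], and Himmelberg, Parthasarathy and Van Vleck [6]. Feinberg and Kasyanov [3] treat inf-compact costs. The shortest earlier argument known to me combines the contraction with a theorem on measurable extrema such as that of Brown and Purves [2]. It thereby inherits the chain of results described at the end of Section 2.

Some argument of the strength of Section 2 cannot be avoided. Let $B\subset S\times[0,1]^n$ be Borel with closed sections, and take

$$A=\varphi(s)=[0,1]^n,\qquad r=1_B,\qquad q(\{s\}\mid s,a)=1.$$

Then A1 and A2 hold. If $f^{(\infty)}$ is optimal, the projection of $B$ on $S$ is the Borel set $\{s:(s,f(s))\in B\}$. Hence Theorem 5.2 itself implies Novikov's projection theorem for such sets, and every proof must establish or quote that result.

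**6. Appendix.** For completeness we recall a standard proof of (F1) (cf. [7], Section 13). Let $Z$ be a Polish space. Call $E\subset Z$ *good* if it has a complete separable metric $d\le1$ for which the inclusion $E\to Z$ is continuous.

Closed sets are good. So is an open set $O\ne Z$, since it is homeomorphic to the closed subset $\{(z,t):t\cdot\operatorname{dist}(z,Z\setminus O)=1\}$ of $Z\times R$.

A countable disjoint union of good sets is good: put distinct pieces at distance $1$. A countable intersection of good sets $E_i$ is good: identify it with the diagonal of $\prod_iE_i$, which is closed because the inclusions are continuous.

Now consider the sets $E$ for which both $E$ and $Z\setminus E$ are good. This class contains the open sets and is closed under complements. It is also closed under countable intersections, since the complement of $\bigcap_iE_i$ is the disjoint union of the sets $E_1\cap\ldots\cap E_{i-1}\cap(Z\setminus E_i)$. It therefore contains all Borel sets. ∎
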